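# Optimal Rates for Set-Valued F-Score Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study set-valued classification with $K\ge3$ classes under the $\mathrm F_b$-score, where $1\le b^2\le K$ and both $K$ and $b$ may grow with the sample size $n$. We assume $\beta$-Hölder class probabilities on $\mathbb R^d$, a strong density condition, and a margin condition of exponent $\alpha$ measured relative to the optimal threshold. For fixed $b$ and all $\alpha,\beta$, the supremum over $K$ of the minimax excess score is of order $n^{-(1+\alpha)\beta/((2+\alpha)\beta+(1+\alpha)d)}$. For $\alpha>0$ this is polynomially slower than the binary rate. For $\beta\le2$ and $\alpha\beta\le d$ we determine the minimax risk up to constants, jointly in $n$, $K$, $b$ and a lower bound on the optimal score. It has up to three regimes with different exponents. The upper bounds are attained by Chzhen's unlabeled post-processing of a retuned local polynomial estimator. The lower bounds require that the margin and design constants are not too restrictive. An example shows that the joint formula can fail for $\beta>8$.

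Keywords: F-score, set-valued classification, many classes, minimax rate, margin assumption

## 1. THE PROBLEM

Let $(\mathbf X,Y)$ have distribution $\mathbb P$ on $\mathbb R^d\times[K]$, where $[K]=\{1,\dots,K\}$. Write $\mathbb P_{\mathbf X}$ for the law of $\mathbf X$ and $\eta_k(x)=\mathbb P(Y=k\mid\mathbf X=x)$. A set-valued classifier is a measurable map $\Gamma:\mathbb R^d\to2^{[K]}$. Its recall is $\mathbb P(Y\in\Gamma(\mathbf X))$, and its precision is the recall divided by $\mathbb E|\Gamma(\mathbf X)|$. Their weighted harmonic mean is

$$\mathrm F_b(\Gamma)=\frac{(1+b^2)\,\mathbb P(Y\in\Gamma(\mathbf X))}{b^2+\mathbb E|\Gamma(\mathbf X)|}.$$

Put $\mathrm F_b^*=\max_\Gamma \mathrm F_b(\Gamma)$ and define the excess score $\mathcal E_b(\Gamma)=\mathrm F^*_b-\mathrm F_b(\Gamma)$. We observe $n$ labeled and $N$ unlabeled points, all independent. The number $b^2$ is the set size that the score tolerates, so large $b$ is appropriate when many labels are plausible.

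For binary classification, Chzhen [2] proved that a threshold fitted on unlabeled data gives excess score $n^{-(1+\alpha)\beta/(2\beta+d)}$, and that this rate is optimal for $\alpha\beta\le d$. Section 5 of [2] extends the algorithm to set-valued classifiers and indicates, without proof, that comparable guarantees hold. Set-valued prediction is mostly used when $K$ is large. We therefore ask which guarantees are possible when $K$ is not a constant.

**Related works and contributions.** F-measures for set-valued prediction go back to [5, 8]. The population version above is that of [2]; see also the survey [4]. Constraints on coverage or on expected size are studied in [12, 7], and a minimax analysis of the latter is given in [3]. Della Vecchia [6] recently extended the bounds of [2] to binary linear-fractional metrics and left the multi-class case for future work. We know of no earlier minimax result for the set-valued F-score.

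In Section 3 we prove a post-processing bound that does not involve $K$. In Section 4 we show, under smoothness, strong density and a relative margin assumption, that the cost of many classes saturates. For fixed $b\ge 1$, the supremum over $K$ of the minimax excess score is of order

$$n^{-\frac{(1+\alpha)\beta}{(2+\alpha)\beta+(1+\alpha)d}}.$$

Learning is thus possible even when $K$ is far larger than $n$, but for $\alpha>0$ the exponent of [2] is lost. Rates faster than $n^{-1/2}$ now require $\alpha\beta>(1+\alpha)d$ instead of $\alpha\beta>d/2$.

For $\beta\le2$, $\alpha\beta\le d$, $K\ge 3$ and $1\le b^2\le K$ we find the whole transition, with no logarithmic gap. For example, if $\alpha=\beta=d=1$ and smoothness is measured in total variation, the minimax risk is of order

$$\min\big\{1,\ (K^2/n)^{2/3},\ (K/n)^{1/2},\ (b^2/n)^{2/5}\big\}.$$

The lower bounds hold under the conditions on the constants stated in Section 4.2. Section 5 gives two examples that limit further improvement.

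The threshold equation and the post-processing step come from [2]. From Audibert and Tsybakov [1] we take local polynomial plug-in rules, peeling, and hypercubes on a perforated support. The fact that small probabilities are estimated with small variance is exploited in [9] for densities and in [13] for imbalanced classification. The special role of $\beta\le 2$ for non-negative functions is discussed in [10]. The main new task is to control the fitted threshold when the number of labels near it is unbounded.

**Notation.** Put $B=b^2$; throughout, $1\le B\le K$. Let $\nu$ be the product of $\mathbb P_{\mathbf X}$ and the counting measure on $[K]$. We regard $\eta(x,k)=\eta_k(x)$ as a function on $\mathcal Z=\operatorname{supp}(\mathbb P_{\mathbf X})\times[K]$, and $\Gamma$ as a subset of $\mathcal Z$. Then $\int\eta\,d\nu=1$ and $\nu(\Gamma)=\mathbb E|\Gamma(\mathbf X)|$. For $q\in[1,\infty]$, the norms of $\ell_q$ and $L_q(\nu)$ are $|\cdot|_q$ and $\|\cdot\|_q$. Euclidean balls are denoted by $\mathcal B(x,h)$, and $\mathbf P,\mathbf E$ refer to the data. Constants, including those hidden in $\lesssim$ and $\asymp$, do not depend on $n,N,K,b$ or the parameter $p$ below, unless stated otherwise.

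## 2. REMINDER ON THE SET-VALUED $\mathrm F_b$-SCORE

For a non-negative $s\in L_1(\nu)$, let $T(s)\ge0$ be the unique solution of $B\tau=\int(s-\tau)_+d\nu$, and put

$$f_s(\Gamma)=\frac{\int_\Gamma s\,d\nu}{B+\nu(\Gamma)}.$$

Thus $\mathrm F_b=(1+B)f_\eta$. For $s=\eta$, the next statement is Theorem 12 of [2].

**Lemma 1.** *For every $\Gamma$,*

$$T(s)-f_s(\Gamma)=\frac{1}{B+\nu(\Gamma)}\int_{\Gamma\triangle\{s>T(s)\}}|s-T(s)|\,d\nu. \tag{1}$$

*In particular, $T(s)=\max_\Gamma f_s(\Gamma)$.*

**Proof.** With $T=T(s)$, we have $T(B+\nu(\Gamma))-\int_\Gamma s\,d\nu=\int(s-T)_+d\nu-\int_\Gamma(s-T)\,d\nu$. This is the integral in (1). □

The optimal threshold is $\theta^*=T(\eta)$. The classifier $\Gamma^*=\{\eta>\theta^*\}$ is optimal, and $\mathrm F_b^*=(1+B)\theta^*\le 1$. Taking $\Gamma=\mathcal Z$ shows that $\theta^*\ge1/(B+K)$.

## 3. THE PROCEDURE

Let $\hat\eta\ge0$ be built from the labeled sample, with $\sum_k\hat\eta_k(x)\le C_2$ for all $x$ and some constant $C_2$. Let $\hat{\mathbb E}_N$ denote the average over the unlabeled sample. Define $\hat\theta$ and $\hat\Gamma$ by

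$$B\hat\theta=\hat{\mathbb E}_N\sum_{k}(\hat\eta_k(\mathbf X)-\hat\theta)_+,\qquad \hat\Gamma(x)=\{k:\hat\eta_k(x)>\hat\theta\}. \tag{2}$$

This is Algorithm 2 of [2], with the exact root in place of its bisection approximation. The equation is piecewise linear and can be solved by sorting the non-zero scores.

### 3.1. General Analysis

Put $e=|\hat\eta-\eta|$ and $\tilde\theta=T(\hat\eta)$. The errors due to the labeled and the unlabeled sample are measured by

$$\Delta=T(\eta+2e)-\theta^*,\qquad W=|\hat\theta-\tilde\theta|+\big(\tilde\theta-f_{\hat\eta}(\hat\Gamma)\big).$$

**Lemma 2.** *We have $|\tilde\theta-\theta^*|\le\Delta/2$ and $\mathcal E_b(\hat\Gamma)\le4B(\Delta+W)$.*

**Proof.** Since $f_s$ is linear and monotone in $s$, every $\Gamma$ satisfies

$$2f_{\hat\eta}(\Gamma)\le f_\eta(\Gamma)+f_{\eta+2e}(\Gamma)\le f_\eta(\Gamma)+\theta^*+\Delta. \tag{3}$$

Hence $\tilde\theta\le\theta^*+\Delta/2$. Also, $\theta^*+2f_e(\Gamma^*)=f_{\eta+2e}(\Gamma^*)\le\theta^*+\Delta$, so $\tilde\theta\ge f_{\hat\eta}(\Gamma^*)\ge\theta^*-\Delta/2$.

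It follows that $f_{\hat\eta}(\hat\Gamma)\ge\theta^*-\Delta/2-W$. Inserting this in (3) gives $\theta^*-f_\eta(\hat\Gamma)\le2\Delta+2W$. Multiply by $1+B\le2B$. □

**Lemma 3.** *Define $\zeta$ by $BW=\zeta\big(\sqrt{B\tilde\theta/N}+1/N\big)$. Conditionally on $\hat\eta$, each moment of $\zeta$ is bounded by a constant depending only on its order and on $C_2$.*

The proof is in Section 7.

**Proposition 4** (Post-processing bound). *For every $\mathbb P$ and every $q\in[1,\infty]$,*

$$\mathbf E\,\mathcal E_b(\hat\Gamma)\le8\,b^{2-2/q}\,\mathbf E\|\hat\eta-\eta\|_q+CN^{-1/2},$$

*where $C$ depends only on $C_2$.*

**Proof.** By Lemma 1, $\Delta\le2\max_\Gamma f_e(\Gamma)$. Hölder's inequality and $B^{1/q}\nu(\Gamma)^{1-1/q}\le B+\nu(\Gamma)$ give $f_e(\Gamma)\le B^{-1/q}\|e\|_q$. Now apply Lemmas 2 and 3, noting that $B\tilde\theta\le C_2$. □

For $q=2$, the first term is $8b$ times the expected square root of the excess Brier score, whatever the number of classes.

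## 4. NONPARAMETRIC MINIMAX ANALYSIS

### 4.1. Minimax Setup

Fix $\beta,L>0$, $\alpha\ge0$ and $q\in[1,\infty]$. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$.

**Assumption 1.** *The vector $\eta=(\eta_1,\dots,\eta_K)$ maps $\mathbb R^d$ to the probability simplex. Its Taylor polynomial $\eta^x$ of degree $\lfloor\beta\rfloor$ at $x$ satisfies $|\eta(x')-\eta^x(x')|_q\le L|x-x'|_2^\beta$ for all $x,x'$.*

For $q=\infty$, this is the assumption of [2] applied to each class. For $q=1$, it is smoothness of the conditional law in total variation.

**Assumption 2.** *The law $\mathbb P_{\mathbf X}$ has a compact support $A$, on which its density lies in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$. Moreover, $\operatorname{Leb}(A\cap\mathcal B(x,t))\ge c_0\operatorname{Leb}(\mathcal B(x,t))$ for all $x\in A$ and $0<t\le r_0$.*

**Assumption 3.** *The optimal score satisfies $\mathrm F^*_b\ge p$, where $p\in[0,1/2]$.*

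The value $p=0$ is allowed and imposes nothing.

**Assumption 4.** *For all $0<t\le1/3$,*

$$\mathbb P\big(0<|\eta_Y(\mathbf X)-\theta^*|\le t\theta^*\big)\le C_0t^\alpha.$$

*Moreover, $\mathbb P(\eta_Y(\mathbf X)=\theta^*)\le C_0\mathrm F_b^*$.*

The first condition bounds the probability that the true label is borderline. Distance is measured relative to $\theta^*$ because $\theta^*$ can be of order $1/K$. The second condition allows ties, as long as the expected number of tied labels is at most $C_0(1+B)$. Both hold with $\alpha=1$ whenever $\log\eta_Y(\mathbf X)$ has a density bounded by a constant. For fixed $K$, Assumption 4 is equivalent, up to the value of $C_0$, to the usual condition $\mathbb P_{\mathbf X}(0<|\eta_k-\theta^*|\le t)\lesssim t^\alpha$ for each $k$.

**Definition 5.** *Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–4. The minimax risk is*

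$$\mathcal R=\inf_{\hat\Gamma}\sup_{\mathbb P\in\mathcal P}\mathbf E\,\mathcal E_b(\hat\Gamma),$$

*where the infimum is over all procedures based on the two samples.*

Put $M=K\wedge(b^2/p)$ and $\gamma=(1-1/q)d/\beta$. The rate is $\psi=\min\{1,\psi_1,\psi_2,\psi_3\}$, where

$$\psi_1=\Big(\frac{M^{1+d/\beta}}{n}\Big)^{\frac{(1+\alpha)\beta}{2\beta+d}},\quad
\psi_2=\Big(\frac{M^{1+\gamma}}{n}\Big)^{\frac{(1+\alpha)\beta}{2\beta+(1+\alpha/q)d}},\quad
\psi_3=\Big(\frac{b^{2(1+\gamma)}}{n}\Big)^{\frac{(1+\alpha)\beta}{(2+\alpha)\beta+(1+\alpha)d}}.$$

Both the lower and the upper bound use the parameters

$$u=\psi^{1/(1+\alpha)},\qquad S=M\wedge Bu^{-\alpha},\qquad m=Su^\alpha,\qquad h^\beta=(m\vee1)^{1/q}\,u/S. \tag{4}$$

They describe the hardest distributions. The threshold is of order $1/S$. On average, about $m$ labels differ from it by a relative amount $u$, with signs that change at spatial scale $h$. When $\psi<1$, the terms $\psi_1$, $\psi_2$ and $\psi_3$ correspond to $Mu^\alpha\le1$, $1\le Mu^\alpha\le B$ and $Mu^\alpha\ge B$, respectively. We also allow the formal value $M=\infty$, for which $\psi=1\wedge\psi_3$.

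**Lemma 6.** *We have $m\le B\le S$, $h\le1$ and $nh^du^2\le S$. The last inequality is an equality if $\psi<1$. If $M\ge B(1\wedge\psi_3)^{-\alpha/(1+\alpha)}$, then $\psi=1\wedge\psi_3$ and $m=B$.*

**Proof.** The first two claims follow from $M\ge B\ge1$ and $u\le 1$. Now replace $u$ by a variable $t\in(0,1]$ in the definitions of $S,m,h$. Then

$$I(t):=\frac{nh^dt^2}{S}=n\max\big\{t^{2+d/\beta}S^{-1-d/\beta},\ t^{2+(1+\alpha/q)d/\beta}S^{-1-\gamma}\big\}.$$

The right side decreases in $S$, so $I(t)$ is the larger of its values at $S=M$ and at $S=Bt^{-\alpha}$. At the latter value the second entry dominates, because $B\ge1$. Hence $I=\max(I_1,I_2,I_3)$, where $I_j$ is a multiple of a positive power of $t$ and equals 1 when $t^{1+\alpha}=\psi_j$. This proves the claims about $nh^du^2$.

Under the last hypothesis, take $t^{1+\alpha}=1\wedge\psi_3$. Then $S=Bt^{-\alpha}$, so $I(t)=I_3(t)\le1$. Thus $\psi_1,\psi_2\ge t^{1+\alpha}$, which gives $u=t$ and $m=B$. □

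### 4.2. Lower Bound

Call the constants of $\mathcal P$ *admissible* if

$$\mu_{\min}\le1\le\mu_{\max},\qquad r_0\le1,\qquad c_0\le c_*(d),\qquad C_0\ge C_*(\alpha,\beta,d,L).$$

The positive numbers $c_*$ and $C_*$ are determined by the constructions in Section 7.

**Theorem 7.** *Let the constants be admissible, $K\ge3$ and $1\le b^2\le K$. Assume that $\alpha\beta\le d$, or that $m\ge1$ in* (4). *Then $\mathcal R\gtrsim\psi$ for all $n\ge1$ and $N\ge0$, even if $\mathbb P_{\mathbf X}$ is known.*

The proof is in Section 7. One frequent label fixes the threshold. Many rare labels absorb the remaining probability and make the threshold small. The unknown signs are carried by pairs of labels near the threshold.

### 4.3. Upper Bound

Let $U(y)$ be the vector of monomials in $y\in\mathbb R^d$ of degree at most $\lfloor\beta\rfloor$, starting with 1, multiplied by $\mathbb I\{|y|_2\le1\}$. For $h\le1$ and a point $x$, put

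$$\lambda=nh^d,\qquad U_i=U\Big(\frac{\mathbf X_i-x}{h}\Big),\qquad \hat\Sigma=\frac1\lambda\sum_{i\le n}U_iU_i^\top.$$

If the spectrum of $\hat\Sigma$ lies in $[\kappa,1/\kappa]$, let $w_i=\lambda^{-1}U(0)^\top\hat\Sigma^{-1}U_i$. Otherwise let $w_i=0$. Here $\kappa>0$ is a small constant depending on $\beta$, $d$ and the constants of Assumption 2. Define

$$\hat\eta_k(x)=\Big(\sum_{i\le n}w_i\,\mathbb I\{Y_i=k\}\Big)_+. \tag{5}$$

Its variance is governed by $v=\eta+\bar\eta$, where

$$\bar\eta_k(x)=\frac{1}{\mu_{\max}\operatorname{Leb}(\mathcal B(0,h))}\int_{\mathcal B(x,h)}\eta_k\,d\mathbb P_{\mathbf X}.$$

Note that $\sum_kv(x,k)\le2$.

**Lemma 8.** *Under Assumptions 1 and 2, there are constants $C_1\ge1\vee L$ and $C_2$ such that $\sum_k\hat\eta_k\le C_2$ and $|\hat\eta-\eta|\le r+\xi$ on $\mathcal Z$. The random functions $r,\xi\ge0$ satisfy $|r(x,\cdot)|_q\le C_1h^\beta$ surely and, for each fixed $a\ge2$,*

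$$\mathbf E\,\xi^a\lesssim(v/\lambda)^{a/2}+v\lambda^{1-a}. \tag{6}$$

*If $\beta\le2$, then also $\bar\eta\le\eta+r^\circ$ for a function $r^\circ\ge0$ with $|r^\circ(x,\cdot)|_q\le C_1h^\beta$.*

The proof is in Section 7.

**Theorem 9.** *Let $1\le b^2\le K$ and $N\ge n$, and let $\hat\Gamma$ be given by* (2) *and* (5). *The following bounds hold uniformly over $\mathcal P$.*

*(a) If $\beta\le2$ and $h$ is given by* (4), *then $\mathbf E\,\mathcal E_b(\hat\Gamma)\lesssim\psi$.*

*(b) For every $\beta>0$, if $h$ is given by* (4) *with $M=\infty$, then $\mathbf E\,\mathcal E_b(\hat\Gamma)\lesssim1\wedge\psi_3$.*

*(c) If $M\le M_0$, then the bound in (a) holds for every $\beta>0$, with a constant that also depends on $M_0$.*

If $N<n$, we can use half of the labeled sample as unlabeled data, as in [2]. This changes only the constants. Theorems 7 and 9 and Lemma 6 therefore give our main result.

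**Corollary 10.** *Let the constants be admissible, $K\ge3$, $1\le b^2\le K$ and $N\ge0$.*

1. *If $\beta\le2$ and $\alpha\beta\le d$, then $\mathcal R\asymp\min\{1,\psi_1,\psi_2,\psi_3\}$.*
2. *If $p=0$, then $\sup_K\mathcal R\asymp1\wedge\psi_3$ for all $\alpha\ge0$ and $\beta>0$. This order is attained whenever $K\ge b^2(1\wedge\psi_3)^{-\alpha/(1+\alpha)}$.*

For fixed $b$, the slow exponent comes from distributions whose optimal score is small. Indeed, if $b$ and $p>0$ are both fixed, Theorem 9(c) gives the binary rate of [2] uniformly in $K$. When $b$ grows, a high optimal score no longer protects the exponent. For $p=1/2$ we have $M\asymp b^2$, and $\psi_2$ is the relevant term as soon as $Mu^\alpha\ge1$.

**Proof of Theorem 9.** In case (b) we take $M=\infty$ throughout. The goal in all three cases is then the bound $\psi=u^{1+\alpha}$.

*Step 0: reductions.* Since $\mathcal E_b\le1$, we may assume $u\le1/(2C_1)$. Write $\theta=\theta^*$ and put

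$$\theta_0=1/S,\qquad\theta_1=\theta\vee\theta_0,\qquad\theta_2=\theta\theta_1/\theta_0,\qquad\delta=u\theta_1,\qquad g=|\eta-\theta|.$$

By Lemma 6, $1/\lambda=u^2\theta_0$. Section 2 and Assumption 3 give $\theta\ge1/(2M)$. Therefore

$$\theta<\theta_0/2\quad\Longrightarrow\quad S=Bu^{-\alpha}\ \text{ and }\ B\delta=\psi. \tag{7}$$

If $\theta<\theta_0/2$ and $\theta<C_1\delta$, then $\mathcal E_b\le2B\theta\le2C_1\psi$ and we are done. If $\theta\ge\theta_0/2$, then $\delta\le2u\theta\le\theta/C_1$. So we may assume $C_1\delta\le\theta$. We then have

$$1/\lambda\le\delta\le C_1\delta\le\theta\le\theta_2,\qquad \sigma^2:=\theta_2/\lambda=\delta^2\theta/\theta_1\le\delta^2. \tag{8}$$

Since $\eta\ge\theta/2$ wherever $g\le\theta/3$, Assumption 4 yields

$$\nu(0<g\le t)\le2C_0t^\alpha/\theta^{1+\alpha}\quad(0<t\le\theta/3),\qquad\nu(g=0)\le2C_0B. \tag{9}$$

*Step 1: large errors.* In cases (a) and (b), let $\mathcal Z_1=\{\bar\eta>2(\eta\vee\theta_2)\}$. In case (c), let $\mathcal Z_1=\emptyset$. Put $\mathcal Z_0=\mathcal Z\setminus\mathcal Z_1$. On $\mathcal Z_0$ we have $v\lesssim\eta\vee\theta_2$; in case (c) this follows from $v\le2\le4M_0\theta$. With $a=2+2\alpha$, (6) and (8) give

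$$\mathbf E\,\xi^a\lesssim\frac v\lambda\Big(\frac{\eta\vee\theta_2}{\lambda}\Big)^{\alpha}\quad\text{on }\mathcal Z_0. \tag{10}$$

Define

$$\Lambda=\int r\,\mathbb I\{r>C_1\delta\}\,d\nu+\int_{\mathcal Z_1}\xi\,d\nu+\int_{\mathcal Z_0\cap\{g>0\}}\xi\,\mathbb I\{3\xi>g\vee\delta\}\,d\nu.$$

We show that $\mathbf E\Lambda\lesssim\psi$ by bounding the three integrals in turn.

If $m<1$ or $q=\infty$, then $h^\beta=u\theta_0\le\delta$ and the first integral vanishes. Otherwise it is at most

$$(C_1h^\beta)^q(C_1u\theta_0)^{1-q}=C_1mu\theta_0=C_1\psi.$$

The same bound holds with $r^\circ$ in place of $r$.

For the second integral, (6) with exponent 2 gives $\mathbf E\xi\lesssim\sqrt{\bar\eta/\lambda}\le\bar\eta/\sqrt{\lambda\theta_2}$ on $\mathcal Z_1$. In case (a), we have $r^\circ>\bar\eta/2>C_1\delta$ on $\mathcal Z_1$. Hence $\int_{\mathcal Z_1}\bar\eta\,d\nu\le2C_1\psi$, which suffices because $\lambda\theta_2\ge1$.

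In case (b), we use the threshold equation instead. The kernel defining $\bar\eta$ is symmetric and has $\mathbb P_{\mathbf X}$-mass at most one. Consequently

$$\int_{\mathcal Z_1}\bar\eta\,d\nu\le2\int(\bar\eta-\theta)_+d\nu\le2\int(\eta-\theta)_+d\nu=2B\theta.$$

This suffices because $B\theta/\sqrt{\lambda\theta_2}=Bu\theta_0\sqrt{\theta/\theta_1}\le Bu\theta_0=\psi$.

The expectation of the third integrand is at most $3^{a-1}(g\vee\delta)^{1-a}\,\mathbf E\xi^a$. On $\{0<g\le\theta/3\}$, (10) gives $\mathbf E\xi^a\lesssim\sigma^a$. Split this set into $\{g\le\delta\}$ and the shells $\{2^j\delta<g\le2^{j+1}\delta\}$, $j\ge0$. By (9) and $a-1>\alpha$, its total contribution is

$$\lesssim\sigma^a\delta^{1-a}\frac{\delta^\alpha}{\theta^{1+\alpha}}=\Big(\frac\theta{\theta_1}\Big)^{1+\alpha}\Big(\frac\delta\theta\Big)^{1+\alpha}=\psi.$$

On $\{g>\theta/3\}$ we have $\eta\le4g$, so (10) bounds the expected integrand by a multiple of

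$$\frac v{\lambda g}\Big(\frac{\eta\vee\theta_2}{\lambda g^2}\Big)^\alpha\lesssim v\Big(\frac{\sigma^2}{\theta^2}\Big)^{1+\alpha}=v\Big(\frac{u\delta}\theta\Big)^{1+\alpha}\le v\psi.$$

Since $\int v\,d\nu\le2$, we conclude that $\mathbf E\Lambda\lesssim\psi$.

*Step 2: the threshold.* Let $\mathcal Z_+=\mathcal Z_0\cap\{\eta\ge\theta+\delta\}$ and $\mathcal Z_==\mathcal Z_0\cap\{\eta=\theta\}$. Put

$$V=\frac1{\delta(B+\nu(\mathcal Z_+))}\int_{\mathcal Z_+\cup\mathcal Z_=}\xi^2\,d\nu.$$

On $\mathcal Z_+\cup\mathcal Z_=$ we have $\eta\vee\theta_2\le\eta\theta_2/\theta$, so $(\mathbf E\xi^a)^{2/a}\lesssim\sigma^2\eta/\theta$. Lemma 1 and (9) give

$$\int_{\mathcal Z_+\cup\mathcal Z_=}\eta\,d\nu\le\theta\big(B+\nu(\mathcal Z_+)+\nu(\mathcal Z_=)\big)\lesssim\theta\big(B+\nu(\mathcal Z_+)\big).$$

By Minkowski's inequality, $(\mathbf EV^{1+\alpha})^{1/(1+\alpha)}\lesssim\sigma^2/\delta\le\delta$.

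Let $y=\delta+V+2\Lambda/B$ and $t=(2C_1+1)\delta+y$. We claim that $\Delta\le t$. First,

$$(\eta+2e-\theta-t)_+\le2(r-C_1\delta)_++(\eta-\theta+2\xi-\delta-y)_+.$$

Since $(2\xi-y)_+\le\xi^2/y$, the last term is at most $(\eta-\theta)_+$ plus

- $2\xi$ on $\mathcal Z_1$;
- $\xi^2/y-\delta$ on $\mathcal Z_+$;
- $\xi^2/y$ on $\mathcal Z_=$;
- $2\xi\,\mathbb I\{2\xi>g\vee\delta\}$ on the rest of $\mathcal Z_0$.

Integrating and using $\int(\eta-\theta)_+d\nu=B\theta$, we obtain

$$\int(\eta+2e-\theta-t)_+d\nu\le B\theta+2\Lambda-\delta\nu(\mathcal Z_+)+\frac Vy\,\delta\big(B+\nu(\mathcal Z_+)\big)\le B\theta+2\Lambda+B\delta\le B(\theta+t).$$

Thus $T(\eta+2e)\le\theta+t$, as claimed.

Next, $\tilde\theta\le\theta+\Delta$ and $N\ge\lambda$. Hence (8) gives

$$W\le\zeta\big(\sqrt{\theta/N}+\sqrt{\Delta/N}+1/N\big)\le\Delta+(2\zeta+\zeta^2)\delta.$$

Put $D=(4C_1+4+2\zeta+\zeta^2)\delta+2V$. By the above and Lemma 3,

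$$\Delta+W\le D+4\Lambda/B,\qquad\mathbf ED^{1+\alpha}\lesssim\delta^{1+\alpha}. \tag{11}$$

*Step 3: conclusion.* Lemma 2 and (11) give $\mathcal E_b(\hat\Gamma)\le4BD+16\Lambda$. If $\theta<\theta_0/2$, the result follows from (7).

Now let $\theta\ge\theta_0/2$, so that $\delta\le2u\theta$. On the event $\{BD\le4\Lambda\}$ we have $\mathcal E_b(\hat\Gamma)\le32\Lambda$. On its complement, $|\hat\theta-\theta|\le\Delta+W\le2D$, so $g\le r+\xi+2D$ on $\hat\Gamma\triangle\Gamma^*$. At a point of this set with $g>6D$, either $r>g/3>C_1\delta$ or $3\xi>g=g\vee\delta$. Therefore (1) yields

$$\mathcal E_b(\hat\Gamma)\le6\Lambda+2\int_{\{g\le6D\}}g\,d\nu.$$

If $6D\le\theta/3$, the last integral is $\lesssim(D/\theta)^{1+\alpha}$ by (9). Otherwise $\mathcal E_b(\hat\Gamma)\le1\le(18D/\theta)^{1+\alpha}$. In every case $\mathcal E_b(\hat\Gamma)\lesssim\Lambda+(D/\theta)^{1+\alpha}$. The expectation of the right side is $\lesssim\psi+(\delta/\theta)^{1+\alpha}\lesssim\psi$. □

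## 5. TWO OBSTRUCTIONS

In [2], the fast rate follows from the margin assumption and a bound on the absolute error of $\hat\eta$. With many classes, this information cannot improve on Proposition 4, however strong the margin is.

**Proposition 11.** *Let $p=0$, $b\ge1$, $0<b^{2-2/q}\varepsilon\le1/4$ and $K\ge b^2+2+2b^{2/q}/\varepsilon$. Fix a marginal satisfying Assumption 2. There are two distributions with this marginal that belong to $\mathcal P$ for every $\alpha$, and a score $s$ with $\|s-\eta\|_q\le\varepsilon$ under both, such that the two excess scores of any $\Gamma$ sum to at least $b^{2-2/q}\varepsilon/8$.*

A rule that sees only $s$ and unlabeled data cannot tell these distributions apart. The gain from the margin in Theorem 9(b) comes from the variance bound (6) and from the choice of bandwidth. For fixed $b$ and $\alpha>0$, this bandwidth is polynomially smaller than the usual $n^{-1/(2\beta+d)}$.

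The second example shows that some restriction on $\beta$ is necessary in Theorem 9(a). A very smooth class probability can approach the threshold only at the bottom of a narrow valley, where little information is available.

**Proposition 12.** *Let $\alpha=1$, $\beta>8$ and $d\ge2$, and let the constants be admissible. For all $q$ and $p$, there is a sequence $(n,K,b)$ with $1\le b^2\le K$ and $K\to\infty$ along which*

$$\mathcal R\gtrsim K^{(\beta-8)/(2\beta+d)}\,\psi.$$

## 6. CONCLUSION

Under a relative margin assumption with $\alpha>0$, no procedure attains the binary F-score rate uniformly over the number of classes, unless the optimal score is bounded below. We found the best uniform rate for all $\alpha$ and $\beta$. We also found the joint dependence on $n,K,b,p$ for $\beta\le2$ and $\alpha\beta\le d$. In both cases, unlabeled post-processing is optimal once the bandwidth is retuned. The transition before saturation remains open for $\beta>2$, and Proposition 12 shows that its form changes for large $\beta$. We have not treated $b<1$, $b^2>K$, or adaptation to $\alpha$ and $\beta$.

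## 7. OMITTED PROOFS

**Proof of Lemma 3.** Condition on $\hat\eta$ and put

$$G=\sum_k(\hat\eta_k-\tilde\theta)_+,\qquad H_\tau=\sum_k(\hat\eta_k-\tilde\theta)\,\mathbb I\{\tilde\theta<\hat\eta_k\le\tau\}.$$

Then $0\le H_\tau\le G\le C_2$ and $\mathbb EG=B\tilde\theta$. The map $\tau\mapsto H_\tau$ is non-decreasing and right-continuous. Let $Z=\hat{\mathbb E}_NG-\mathbb EG$.

The function $\tau\mapsto B\tau-\hat{\mathbb E}_N\sum_k(\hat\eta_k-\tau)_+$ has slope at least $B$, so $B|\hat\theta-\tilde\theta|\le|Z|$. By (1), the difference $\tilde\theta-f_{\hat\eta}(\hat\Gamma)$ is at most $\tilde\theta-\hat\theta$ if $\hat\theta\le\tilde\theta$, and at most $\mathbb EH_{\hat\theta}/B$ otherwise. Here $\mathbb E$ integrates only over $\mathbf X$. Thus

$$BW\le2|Z|+\mathbb EH_{\hat\theta}.$$

Suppose that $BW\ge4t$ and $|Z|<t$. Then $\mathbb EH_{\hat\theta}\ge2t$. Hence $\hat\theta>\tilde\theta$, and $\hat\theta$ is at least the non-random number $\tau_t=\min\{\tau:\mathbb EH_\tau\ge2t\}$. By (2),

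$$\hat{\mathbb E}_NH_{\tau_t}\le\hat{\mathbb E}_NH_{\hat\theta}\le\hat{\mathbb E}_NG-B\hat\theta\le Z<t\le\mathbb EH_{\tau_t}-t.$$

Both $G$ and $H_{\tau_t}$ have variance at most $C_2B\tilde\theta$. Bernstein's inequality therefore gives

$$\mathbf P(BW\ge4t\mid\hat\eta)\le3\exp\Big(-\frac{Nt^2}{2C_2(B\tilde\theta+t)}\Big).$$

It follows that $\mathbf P(\zeta\ge4y\mid\hat\eta)\le3\exp(-y/(4C_2))$ for $y\ge1$. □

**Proof of Lemma 8.** Fix $x\in A$, and let $\mu$ be the density of $\mathbb P_{\mathbf X}$. Then $\mathbf E\hat\Sigma=\int U(y)U(y)^\top\mu(x+hy)\,dy$. By Assumption 2, $\mu(x+hy)\ge\mu_{\min}$ on a fraction at least $c_0(r_0\wedge1)^d$ of the unit ball. By compactness, the measure of $\{|y|_2\le1:|z^\top U(y)|\le t\}$ tends to zero with $t$, uniformly over unit vectors $z$. So the spectrum of $\mathbf E\hat\Sigma$ lies in $[2\kappa,1/(2\kappa)]$ for a small constant $\kappa$, as in [1]. By Bernstein's inequality for each entry, the event $\Omega$ that the spectrum of $\hat\Sigma$ lies in $[\kappa,1/\kappa]$ fails with probability $\lesssim\exp(-c\lambda)$.

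On $\Omega$, the weights reproduce polynomials of degree $\lfloor\beta\rfloor$, and $\sum_i|w_i|\lesssim\kappa^{-1}\hat\Sigma_{11}\le\kappa^{-2}$. This gives $C_2$. On $\Omega$, put

$$r=\Big|\sum_iw_i\big(\eta_k(\mathbf X_i)-\eta_k^x(\mathbf X_i)\big)\Big|,\qquad\xi=\Big|\sum_iw_i\big(\mathbb I\{Y_i=k\}-\eta_k(\mathbf X_i)\big)\Big|.$$

Off $\Omega$, put $r=0$ and $\xi=\eta_k(x)$. Then $|\hat\eta-\eta|\le r+\xi$, and the triangle inequality in $\ell_q$ gives $|r(x,\cdot)|_q\le C_2Lh^\beta$.

On $\Omega$ we have $\xi\le(\kappa\lambda)^{-1}|\sum_iJ_i|_2$, where $J_i=U_i(\mathbb I\{Y_i=k\}-\eta_k(\mathbf X_i))$. These vectors are independent, centered and bounded, with $\mathbf E|J_i|_2^2\lesssim h^d\bar\eta_k(x)$. Rosenthal's inequality [11] states that independent centered real variables $Z_i$ satisfy, for $a\ge2$,

$$\mathbf E\Big|\sum_iZ_i\Big|^a\lesssim\Big(\sum_i\mathbf EZ_i^2\Big)^{a/2}+\sum_i\mathbf E|Z_i|^a.$$

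Applied to each coordinate, it bounds $\mathbf E[\xi^a\mathbb I_\Omega]$ by the right side of (6). The complement of $\Omega$ contributes $\lesssim\eta^a\exp(-c\lambda)\lesssim(\eta/\lambda)^{a/2}$.

Finally, since $\eta_k\ge0$ on $\mathbb R^d$, the number $\bar\eta_k(x)$ is at most the Lebesgue average of $\eta_k$ over $\mathcal B(x,h)$. If $\beta\le2$, the polynomial $\eta_k^x$ is affine and its average is $\eta_k(x)$. Take for $r^\circ(x,k)$ the average of $|\eta_k-\eta_k^x|$ over this ball. □

We use the following form of Assouad's argument.

**Lemma 13.** *Let the distributions $\mathbb P_\omega$, $\omega\in\{-1,1\}^{\mathcal I}$, have a common marginal and a common optimal threshold $\theta$. Let $E$ be the union of disjoint sets $E_i\subset\mathcal Z$, $i\in\mathcal I$, and assume $|\eta_\omega-\theta|\ge\varepsilon_0>0$ on $E$. Whenever $\omega,\omega'$ differ only in coordinate $i$, assume that $\eta_\omega-\theta$ and $\eta_{\omega'}-\theta$ have opposite signs on $E_i$, and that $n\chi^2(\mathbb P_\omega,\mathbb P_{\omega'})\le C_3$. Then every procedure satisfies*

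$$\max_\omega\mathbf E_\omega\int_{E\cap(\hat\Gamma\triangle\Gamma^*_\omega)}|\eta_\omega-\theta|\,d\nu\ge\tfrac14\exp(-C_3)\,\varepsilon_0\,\nu(E).$$

**Proof.** For such $\omega,\omega'$, the two values of $\nu(E_i\cap(\hat\Gamma\triangle\Gamma^*))$ sum to $\nu(E_i)$. The unlabeled sample has the same law under both distributions. So the Kullback–Leibler divergence between the two laws of the data is at most $C_3$, and the minimum of their densities has integral at least $\exp(-C_3)/2$ [14, Lemmas 2.6 and 2.7]. The two expectations therefore sum to at least $\nu(E_i)\exp(-C_3)/2$. Average over $\omega$ and sum over $i$. □

**Proof of Theorem 7.** We use the parameters (4).

*The marginal.* Let $R=\lceil1/h\rceil\le2/h$, and divide $[0,2]^d$ into $R^d$ equal cubic cells. Let $A_j$ be the closed cube of side $1/R$ centered at the center $x_j$ of cell $j$. Let $\mathbb P_{\mathbf X}$ be Lebesgue measure on $A=\bigcup_jA_j$, which has volume one.

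To check Assumption 2, take $x\in A$ and $t\le1$. If $t\le4\sqrt d/R$, the cube containing $x$ fills a fraction of $\mathcal B(x,t)$ bounded below in terms of $d$. Otherwise $\mathcal B(x,t)$ contains every cell that meets $\mathcal B(x,t/2)$, and $A$ fills a fraction $2^{-d}$ of each cell. So Assumption 2 holds for a suitable $c_*(d)$.

*The numbers of pairs and cells.* If $m\ge1$, let $\ell$ be the larger of 1 and the integer part of $m/3$, and let $J=R^d$. If $m<1$, let $\ell=1$ and let $J$ be the integer part of $mR^d$. In the second case $\alpha\beta\le d$, so $m\ge u^\alpha\ge u^{d/\beta}\ge h^d\ge R^{-d}$ and $J\ge1$. With $m'=\ell JR^{-d}$, both cases give

$$m/6\le m'\le m,\qquad m'\le\ell\le m\vee1,\qquad2\ell\le(1+B)\wedge(K-1).$$

*The class probabilities.* Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1/2,1/2]^d$ and vanishes outside $[-3/4,3/4]^d$. Put $\varphi_j(x)=\varphi(R(x-x_j))$. Let $\varepsilon=c_1u$, with $c_1\le1/3$ chosen below. For $\omega\in\{-1,1\}^{\ell\times J}$ and $i\le\ell$, define

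$$\eta_{2i-1}=\theta\Big(1+\varepsilon\sum_{j\le J}\omega_{ij}\varphi_j\Big),\qquad\eta_{2i}=\theta\Big(1-\varepsilon\sum_{j\le J}\omega_{ij}\varphi_j\Big).$$

For the remaining labels, define

$$\eta_{2\ell+1}=(1+B-\varepsilon m')\theta,\qquad\eta_k=y\theta\quad(k>2\ell+1).$$

Here $y\in[0,1/2]$, and $\theta$ is determined by the normalization

$$1/\theta=1+B-\varepsilon m'+2\ell+y(K-2\ell-1).$$

At $y=0$ the right side is at most $2(1+B)$. At $y=1/2$ it is at least $K/2\ge S/2$. Choose the smallest $y$ for which it is at least $S/2$. Then

$$S/2\le1/\theta\le\max\{2(1+B),S/2\}\le4S. \tag{12}$$

*Membership in $\mathcal P$.* We have $\eta_{2\ell+1}\ge5\theta/3$ and

$$\int(\eta-\theta)_+d\nu=(B-\varepsilon m')\theta+\varepsilon\theta m'=B\theta.$$

So $\theta^*=\theta$ for every $\omega$. Assumption 3 follows from (12), because $p\le1/2$ and $pS\le B$.

The bumps have disjoint supports, so each derivative of $\eta$ of order $i\ge1$ has $\ell_q$-norm $\lesssim\varepsilon\theta\ell^{1/q}R^i$. The same bound with $i=0$ holds for the oscillation of $\eta$. Interpolating between the orders $\lfloor\beta\rfloor$ and $\lfloor\beta\rfloor+1$ bounds the Hölder constant by a multiple of

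$$\varepsilon\theta\ell^{1/q}R^\beta\le2c_1(hR)^\beta\le2^{1+\beta}c_1.$$

Thus Assumption 1 holds for a small $c_1=c_1(\beta,d,L)$.

The first probability in Assumption 4 vanishes for $t<\varepsilon$. For $\varepsilon\le t\le1/3$ it equals $2\theta m'\le4u^\alpha\le4c_1^{-\alpha}t^\alpha$. Ties occur only when $\ell=1$, and they have probability at most $2\theta\le\mathrm F_b^*$. So Assumption 4 holds if $C_0\ge4c_1^{-\alpha}$.

*The risk.* For a classifier $\Gamma$, let $\mathcal L$ be the integral of $|\eta-\theta|$ over the part of $\Gamma\triangle\Gamma^*$ with labels $k\le2\ell$. Let $z$ be the $\nu$-measure of the part of $\Gamma$ with labels $k>2\ell+1$. These labels have probability at most $\theta/2$, and $\mathcal L\le(1+B)\theta$. Hence (1) gives

$$\mathcal E_b(\Gamma)\ge(1+B)\,\frac{\mathcal L+z\theta/2}{2(1+B)+z}\ge\frac{\mathcal L}2. \tag{13}$$

Apply Lemma 13 with $E_{ij}=A_j\times\{2i-1,2i\}$ and $\varepsilon_0=\varepsilon\theta$. Here $\nu(E)=2m'$. For neighboring sign vectors, (12) and Lemma 6 give

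$$n\chi^2\le12n\varepsilon^2\theta R^{-d}\le24c_1^2\,nh^du^2/S\le3.$$

Therefore $\mathcal R\gtrsim\varepsilon\theta m'\gtrsim um/S=\psi$. □

**Proof of Proposition 11.** Let $\theta=\varepsilon B^{-1/q}$, and let $\ell\ge B/4$ be the integer part of $(1+B)/2$. All class probabilities will be constant in $x$.

Under the first distribution, labels $1,\dots,\ell$ have probability $3\theta/2$ and labels $\ell+1,\dots,2\ell$ have probability $\theta/2$. Under the second, these two groups are exchanged. Under both, label $2\ell+1$ has probability $(1+B-\ell/2)\theta\ge3\theta/2$. The total so far is at most $4B\theta\le1$. There are at least $2/\theta$ other labels, and they share the remainder equally. Each of them thus has probability at most $\theta/2$.

Both distributions have threshold $\theta$, and no class probability lies within $\theta/3$ of it. So both belong to $\mathcal P$ for every $\alpha$. The average $s$ of the two probability vectors satisfies $\|s-\eta\|_q=(2\ell)^{1/q}\theta/2\le\varepsilon$. For any $\Gamma$, the two values of $\mathcal L$ sum to $\ell\theta$. Inequality (13) applies, so the two excess scores sum to at least $\ell\theta/2\ge B\theta/8$. □

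**Proof of Proposition 12.** Let $\theta\to0$. Put $R=\lceil\theta^{-4/\beta}\rceil$ and $\delta=c_1\theta^4$, where $c_1$ is a small constant. Write $x=(x_1,x')$. Take the cubes $A_j$ and the bumps $\varphi_j$ from the proof of Theorem 7, in dimension $d-1$. Let $\mathbb P_{\mathbf X}$ be uniform on $[0,1]\times\bigcup_jA_j$. This marginal satisfies Assumption 2 for a suitable $c_*(d)$.

Fix a smooth $\rho:\mathbb R\to[0,2]$ with bounded derivatives and $\rho(t)=t^2$ on $[0,1]$. Define

$$\eta_{1,2}(x)=\theta+c_1\rho(x_1)\pm\delta\sum_j\omega_j\varphi_j(x'),\qquad\eta_3=1-\eta_1-\eta_2,$$

and give all other labels probability zero. For small $c_1$ and $\theta$, we have $\eta_3\ge3/4$, and Assumption 1 holds for every $q$.

Define $B=\theta^{-1}\int(\eta-\theta)_+d\nu$, which does not depend on $\omega$, and let $K=\lceil B\rceil$. Then $\theta^*=\theta$ and $1/2\le B\theta\le1$. Hence $K\asymp1/\theta$ and $\mathrm F_b^*\ge1/2$.

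For every $z>0$, the set $\{x_1\in[0,1]:|c_1x_1^2-\delta|\le z\}$ has length at most $3z/\sqrt{c_1\delta}=3z/(c_1\theta^2)$. It contains the set where $c_1x_1^2+\delta\le z$. Therefore

$$\mathbb P(|\eta_Y(\mathbf X)-\theta|\le t\theta)\le12t/c_1\qquad(0<t\le1/3),$$

and Assumption 4 holds with $\alpha=1$ if $C_0\ge12/c_1$.

Changing one sign gives

$$\chi^2\le R^{1-d}\int_0^1\frac{8\delta^2\,dt}{\theta/2+c_1t^2}\lesssim\theta^{15/2+4(d-1)/\beta}.$$

Take $n=\lceil\theta^{-15/2-4(d-1)/\beta}\rceil$. Apply Lemma 13 with $E_j=[0,\theta^2/2]\times A_j\times\{1,2\}$ and $\varepsilon_0=3\delta/4$. Here $\nu(E)=\theta^2$. Since $B+\nu(\Gamma)\le B+K\le2(1+B)$, identity (1) gives $\mathcal R\gtrsim\delta\theta^2\asymp\theta^6$. On the other hand, $M\le K\asymp1/\theta$, so

$$\psi\le\psi_1\lesssim\theta^{(13\beta+6d-8)/(2\beta+d)}=\theta^{6+(\beta-8)/(2\beta+d)}.\qquad\square$$
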